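# Exact Spectral Design with Prior Information for Polynomial Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear regression on a Euclidean ball in $\mathbb R^d$, the Schur–Horn theorem makes the convex relaxation of optimal design exact once there are $k\ge d$ new design points. We prove a counterpart for every fixed degree $m\ge2$, with the sharp order $k\asymp d^{2m-1}$. It rests on a quadrature theorem: every well-conditioned measure on the sphere that contains a fixed fraction of the uniform measure has the same moments, up to degree $t$, as $O(d^{t-1})$ equally weighted points. This matches the parameter count and saves a factor $d$ over Tchakaloff's theorem. We also determine, up to an explicit additive term, the budget at which a prior design can be completed to have a flat spectrum, which is optimal for all non-increasing symmetric convex criteria at once. For priors that are small relative to the budget, we compute A- and D-optimal exact designs in randomized polynomial time.

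**Key words.** spectral design, exact optimal design, prior information, equal-weight quadrature, truncated moment problem.

**AMS subject classifications.** Primary: 62K05. Secondary: 65D32, 44A60, 60B20, 90C56.

## 1 Introduction

An experimenter with a budget of $k$ observations must choose $k$ points in a design region. Classical theory replaces these points by a measure of mass $k$, which makes the problem convex. The optimal measure describes an experiment that can be run only if $k$ points reproduce its information matrix. For linear models this is a question about matrices, and the Schur–Horn theorem answers it. For polynomial models it is a question about tensors, which have no comparable spectral decomposition.

Throughout, $d\ge2$, and $C,c$ denote positive constants that depend only on the polynomial degree. The design region is the ball $\mathbb B\subset\mathbb R^d$ of radius $\sqrt d$; the radius is only a normalization. Its boundary $\mathbb S$ carries the uniform probability measure $\sigma$. We write $\mathcal P_l$ for the polynomial functions of degree at most $l$ on $\mathbb S$. The symbol $\|\cdot\|$ denotes the $L^2(\sigma)$ norm of a function or the operator norm of a matrix. Measures are positive, and $|\mu|$ is the mass of $\mu$.

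### 1.1 Polynomial Spectral Design Problem

Fix $m\ge2$. Let $\varphi:\mathbb R^d\to\mathbb R^p$ list $L^2(\sigma)$-orthonormal bases of the homogeneous polynomials of degrees $m-1$ and $m$. On $\mathbb S$ these form an orthonormal basis of $\mathcal P_m$. We have $|\varphi|^2=p$ on $\mathbb S$ and $|\varphi|^2<p$ inside the ball.

Let $A\succeq0$ be a prior information matrix. Let $F(M)=f(\lambda(M))$, where $f$ is symmetric and convex and $\lambda(M)$ lists the eigenvalues. The A- and D-criteria are $\operatorname{Tr}M^{-1}$ and $-\log\det M$. We compare

$$\min\Big\{F\Big(A+\sum_{i=1}^k\varphi(x_i)\varphi(x_i)^\top\Big):x_1,\dots,x_k\in\mathbb B\Big\}\tag{Design}$$

with

$$\min\Big\{F\Big(A+\int_{\mathbb B}\varphi\varphi^\top d\mu\Big):|\mu|=k\Big\}.\tag{Relaxed}$$

The relaxation is *exact* if the two values agree. For the linear model $\varphi(x)=x$, Kleywegt, Milz, Singh and Xie [18] show that it is exact for every prior when $k\ge d$. For $m\ge2$, no budget works for all priors.

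**Example 1.1.** Fix $k$ and take the D-criterion, whose optimizers do not depend on the basis. Rescale to the unit ball, and use a basis that starts with $x_1^m,x_2^m$. Let $A_s=\operatorname{diag}(\frac12,0,s,\dots,s)$. As $s\to\infty$,
$$s^{2-p}\det(A_s+M)\to(\tfrac12+M_{11})M_{22}-M_{12}^2$$
uniformly over feasible $M$. Since $M_{11}+M_{22}\le k$, the limit is at most $(k+\frac12)^2/4$. Equality holds precisely when the measure puts mass $\frac k2-\frac14$ on $\{\pm e_1\}$ and the rest on $\{\pm e_2\}$. No $k$-point design does this. By compactness, the relaxation is not exact for large $s$.

### 1.2 Motivation from Derivative-Free Optimization

A second-order derivative-free method fits a gradient and a Hessian to differences of function values around an incumbent point. This is the model above with $m=2$, and reused evaluations supply $A$. The conclusion of [18] asks whether the first-order theory persists for second-order models. We show that it does once the budget is of order $d^3$ and is large enough relative to the prior. At the customary budget of order $d^2$, exactness fails even for arbitrarily small priors.

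### 1.3 Our Contributions

For a measure $\mu$ on $\mathbb S$, let
$$\kappa(\mu):=\max\Big\{\int h^2d\mu:h\in\mathcal P_2,\ \|h\|=1\Big\}\ \ge|\mu|.$$
This is the largest eigenvalue of its second-order information matrix, and $\kappa(\sigma)=1$. Our main result takes the place of the Schur–Horn theorem.

**Theorem 1.2.** *Let $t\ge4$, let $\mu$ be a finite measure on $\mathbb S$, and let $k$ be an integer with*
$$k\ge|\mu|+C\Big(d^{t-1}+\sqrt{\kappa(\mu)\,d^{t-1}}\Big).$$
*Then there are $x_1,\dots,x_k\in\mathbb S$ such that*
$$\sum_{i=1}^kh(x_i)=\int h\,d\mu+(k-|\mu|)\int h\,d\sigma\qquad\text{for all }h\in\mathcal P_t.$$
*In particular, a probability measure $\nu\ge\eta\sigma$ with $\eta>0$ has an equal-weight quadrature of degree $t$ with $k$ nodes for every $k\ge C\kappa(\nu)\eta^{-2}d^{t-1}$.*

The second statement is the case $\mu=k(\nu-\eta\sigma)$. The measure $\mu$ needs no symmetry or density, and only its moments up to degree four enter the hypothesis. The order $d^{t-1}$ is optimal (Section 2.2). For even $t\ge6$, the dependence on $\kappa$ cannot be removed (Proposition 2.3).

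**Theorem 1.3.** *Let $m\ge2$.*

1. *Let $A=\sum_{j=1}^q\varphi(u_j)\varphi(u_j)^\top$ with $u_j\in\mathbb S$, and put*
$$L:=\sup\Big\{\sum_jh(u_j):h\in\mathcal P_{2m},\ h\ge0,\ \int h\,d\sigma=1\Big\}.$$
*If $q+k\ge L+C(d^{2m-1}+\sqrt{Ld^{2m-1}})$, then some $k$-point design has total information matrix $(q+k)I$. It solves (Design) and (Relaxed) for every non-increasing symmetric convex $f$ simultaneously. If $q+k<L$, no design has this total information matrix.*

2. *Let $A\succeq0$ be arbitrary, and let $F$ be the A- or D-criterion. If $k\ge C(d^{2m-1}+\|A\|_F)$, then the relaxation is exact. With probability at least $1-e^{-ck}$, Algorithm 1 returns a design whose information matrix is within $\varepsilon$ of the optimal one, in time polynomial in $k$ and $\log(1/\varepsilon)$.*

3. *If $1\le k\le cd^{2m-1}$, then the relaxation of the D-criterion is not exact for some priors of arbitrarily small norm, and for some priors as in part 1 with $L<q+1$.*

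Running times refer to real arithmetic with Gaussian sampling. The first-order analogue of $L$ is $d\lambda_{\max}(A)$ on the unit ball, the total budget at which the water-filling solution of [18] can become flat.

### 1.4 Related Literature

The first-order problem is solved in [18], and closely related optimal frame completions appear in [15, 22]. Optimal design measures for polynomial models can be computed by moment relaxations [9]. Rounding methods such as [1] give $(1+\varepsilon)$-efficient designs with $O(p/\varepsilon^2)$ points, but do not attain the relaxed value.

Tchakaloff's theorem [30] gives quadratures with $O(d^t)$ nodes and unequal weights. On $\mathbb R^d$ this order can be necessary for fixed even $t$ [11]. General existence theorems for equal weights are due to Seymour and Zaslavsky [27] and Kane [17]. Optimal orders are known in fixed dimension as $t\to\infty$ [4, 8], and completions of point sets to spherical designs are studied in that regime in [16, 33].

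For fixed $t$ and growing $d$, the closest work is by Dillon [12]. He constructs weighted quadratures for $\sigma$, and equal-weight quadratures for the Gaussian measure, with $O(d^{t-1})$ nodes; see also [23] for small $t$. These constructions use the symmetry of the target. We know of no earlier bound of optimal order for targets without symmetry.

Our proof borrows several ideas. Gaussian walks that respect linear constraints come from discrepancy theory [3, 21], and we correct their covariance as in ellipsoid fitting [26]. Our lower bound on singular values uses the small-ball and smoothing methods of [19, 25]. Splitting a martingale into two Gaussian vectors is a device that goes back to Maurey; see [14], and [28, 29] for its use in creating convexity by Minkowski sums. The cumulant recursion is due to Nourdin and Peccati [24].

## 2 Lower Bounds on the Number of Design Points

### 2.1 Harmonic Moments

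Let $\mathcal H_l$ be the space of homogeneous harmonic polynomials of degree $l$, and let $\Phi_l$ list an $L^2(\sigma)$-orthonormal basis of it. Put
$$\Phi=(\Phi_1,\dots,\Phi_t)\in\mathbb R^{\bar n},\qquad\Psi=(1,\Phi_1,\dots,\Phi_{t-1})\in\mathbb R^n.$$
Then $\bar n\asymp d^t$ and $n\asymp d^{t-1}$, and $|\Phi_l|^2=\dim\mathcal H_l$ on $\mathbb S$. The sets
$$S_k:=\Big\{\sum_{i=1}^k\Phi(x_i):x_i\in\mathbb S\Big\}$$
satisfy $S_j+S_k=S_{j+k}$. Theorem 1.2 asserts that $\int\Phi\,d\mu\in S_k$.

For $t=2m$, define $B(w):=\int\varphi\varphi^\top\langle w,\Phi\rangle\,d\sigma$. Expansion in harmonics gives
$$\varphi(x)\varphi(x)^\top=I+B(\Phi(x))\quad(x\in\mathbb S),\qquad\operatorname{Tr}B(w)=0.\tag{1}$$

**Lemma 2.1.** *We have $\|B(w)\|_F\ge c|w|$.*

*Proof.* Let $Z_0=1$ and $Z_l(x,y)=\langle\Phi_l(x),\Phi_l(y)\rangle$. On $\mathbb S$, $\langle\varphi(x),\varphi(y)\rangle^2=\sum_{a,b\le m}Z_aZ_b$. Each $Z_aZ_b$ is a rotation-invariant positive semidefinite kernel, hence a nonnegative combination of the $Z_l$.

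As a polynomial in $\langle x,y\rangle$, $Z_l$ has leading coefficient $d(d+2)\cdots(d+2l-2)/(l!\,d^l)\asymp1$. Thus $Z_{a+b}$ has coefficient at least $c$ in $Z_aZ_b$. It follows that $\langle\varphi(x),\varphi(y)\rangle^2=\sum_{l\le2m}\beta_lZ_l$ with all $\beta_l\ge c$. Finally, $\|B(w)\|_F^2=\sum_{l\ge1}\beta_l|w_l|^2$. ∎

### 2.2 The Parameter Count

If $k(d-1)<\bar n$, then $S_k$ has Lebesgue measure zero, so there are arbitrarily small $w\notin S_k$. The nearly uniform measure $(1+\langle w,\Phi\rangle/k)\sigma$ then has no equal-weight quadrature with $k$ nodes. This shows that the order in Theorem 1.2 is optimal. The same vectors prove part 3 of Theorem 1.3.

**Proposition 2.2.** *Let $t=2m$ and $k(d-1)<\bar n$. If $w\notin S_k$ is sufficiently small and $A=\alpha I-B(w)\succeq0$, then the relaxation of the D-criterion is not exact.*

*Proof.* The measure $(k+\langle w,\Phi\rangle)\sigma$ gives the total information matrix $(k+\alpha)I$. Every feasible total has trace at most $(k+\alpha)p$. By the AM–GM inequality, $(k+\alpha)I$ is therefore the unique optimal matrix. A design attaining it lies on $\mathbb S$ and, by (1) and Lemma 2.1, satisfies $\sum_i\Phi(x_i)=w$. This is impossible. ∎

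Taking $\alpha=\|B(w)\|$ gives arbitrarily small priors. For priors generated by points, Corollary 3.2 below gives $q=\lceil Cd^{t-1}\rceil$ points with $\sum_j\Phi(u_j)=-w$. Then $A=qI-B(w)$ and $L\le q+\sqrt{\bar n}\,|w|<q+1$.

### 2.3 Ill-Conditioned Measures

Without a bound on $\kappa$, the parameter count no longer gives the right answer.

**Proposition 2.3.** *Let $t\ge6$ be even and let $\varepsilon>0$. For all large $d$ there is a probability measure $\mu$ on $\mathbb S$ such that every positive quadrature on $\mathbb S$ of degree $t$ for $(\mu+\sigma)/2$ has at least $d^{\,t-1+1/(t+1)-\varepsilon}$ nodes.*

*Proof.* Rescale to the unit sphere. Fix an integer $s>1/\varepsilon$; in this proof constants may depend on $s$. Let $\ell=\lfloor(d^{t/(t+1)}/\log d)^{1/s}\rfloor$ and $r=\ell^s$. Write $x=(x_0,v,x')$ with $v\in(\mathbb R^\ell)^{\otimes s}=\mathbb R^r$. Let $V$ be the set of unit product vectors $u^1\otimes\dots\otimes u^s$. We consider measures $\mu$ supported on $\{(1,u,0)/\sqrt2:u\in V\}$, and suppose that $k\le r^t$ nodes suffice for all of them.

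*Location of the nodes.* Let $v_{(a)}$ be the flattening of $v$ along factor $a$, and put $Q(v)=\sum_{a=1}^s(|v|^4-\|v_{(a)}v_{(a)}^\top\|_F^2)$. For a unit vector $v$, projecting factor $a$ onto the leading singular vector of $v_{(a)}$ loses squared norm at most $1-\|v_{(a)}v_{(a)}^\top\|_F^2$. These projections commute, so $\operatorname{dist}(v,V)^2\le2Q(v)$.

The nonnegative polynomials
$$h_1=(|v|^2-x_0^2)^2|v|^{t-4},\qquad h_2=x_0^{t-4}Q(v)$$
vanish on the support of $\mu$. Their $\sigma$-integrals are at most $C(r/d)^{t/2}$ and $C/d$.

Let $\mathcal N$ be the convex hull of the unit elementary tensors in $(\mathbb R^r)^{\otimes t}$. Let $\mathcal T$ be the set of sums $\sum_{i\le k}b_iu_i^{\otimes t}$ with $u_i\in V$, $b_i\ge0$ and $\sum b_i\le1$. Apply the quadrature to $v^{\otimes t}$.

- Nodes with $x_0^2\le|v|^2/2$ satisfy $|v|^t\le4h_1$. Their contribution lies in $C(r/d)^{t/2}\mathcal N$, as does $\int v^{\otimes t}d\sigma$.
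- The other nodes satisfy $|v|^t\operatorname{dist}(v/|v|,V)^2\le Ch_2$. By Cauchy–Schwarz, their contribution lies in $\mathcal T+Cd^{-1/2}\mathcal N$.

Hence $\frac12\int v^{\otimes t}d\mu\in\mathcal T+\delta\mathcal N$, where $\delta=C((r/d)^{t/2}+d^{-1/2})$ satisfies $\delta^2r\to0$.

*Counting.* Take $u=r^{-1/2}y^1\otimes\dots\otimes y^s$ with $y^a\in\{\pm1\}^\ell$. The entries of $r^{t/2}u^{\otimes t}$ include $R=\binom\ell t^s\ge cr^t$ distinct Walsh functions of degree $st$. Give $y$ a density $1+g$ with $|g|\le1$ and $\mathbb Eg=0$. The resulting vectors of $R$ Walsh moments form a convex set. Its support function at a Walsh polynomial $h$ is at least $\frac12\mathbb E|h|\ge c(\mathbb Eh^2)^{1/2}$, by Bonami's inequality.

A coordinate projection of $\mathcal T+\delta\mathcal N$ therefore contains an $R$-dimensional ball of radius $4\rho$, where $\rho=cr^{-t/2}$. Covering this ball at radius $2\rho$ takes at least $2^R$ balls. At radius $\rho$, the set $\mathcal T$ has a cover of size $\exp(Ck\ell\log r)$. The set $\mathcal N$ has Gaussian width at most $C\sqrt r$, so by Sudakov's inequality [20] $\delta\mathcal N$ has a cover of size $\exp(C\delta^2r/\rho^2)=\exp(o(r^t))$.

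Thus $k\ge cr^t/(\ell\log r)$. For large $d$ this exceeds $d^{t^2/(t+1)-\varepsilon}$, which is the claimed bound. ∎

## 3 Construction of an Exact Design

We sample points from $\mu$ and cancel the sampling error exactly with further points. The work lies in showing that $S_k$ contains the errors that arise. We start with Gaussian vectors.

**Lemma 3.1.** *Let $\tau>0$, $N\ge C(d^{t-1}+\tau^2)$ and $u\sim N(0,\tau^2I_{\bar n})$. Then $u\in S_N$ with probability at least $1-e^{-cN}$. With the same probability, a randomized procedure given $u$ finds points with $|\sum_i\Phi(x_i)-u|\le\varepsilon$, in time polynomial in $N$ and $\log(1/\varepsilon)$.*

**Corollary 3.2.**

(a) *If $k\ge C(d^{t-1}+|w|)$, then $w\in S_k$. With probability at least $1-e^{-ck}$, points with $|\sum_i\Phi(x_i)-w|\le\varepsilon$ can be found in time polynomial in $k$ and $\log(1/\varepsilon)$.*

(b) *Let $Y$ be a standard Gaussian vector, and let $\mathcal G$ be a polynomial map into $\mathbb R^{\bar n}$ with $\mathbb E\|D\mathcal G(Y)\|\le b$. If $k\ge C(d^{t-1}+b^2)$, then $\mathbb E\mathcal G(Y)-\mathcal G(Y)\in S_k$ with probability at least $3/4$.*

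Part (a) alone loses a power of $d$, because $k\asymp d^{t-1}$ samples leave an error of norm about $k\sqrt d$. We need a different norm for the error of top degree. Let $P=2+\log d$. For a tensor $T$ of order $j\ge2$, put
$$\|T\|_\diamond:=\big(\mathbb E\|T(\cdot,\cdot,g_3,\dots,g_j)\|^P\big)^{1/P},$$
where the $g_a$ are independent standard Gaussian vectors. Let $\Theta$ be the linear map on symmetric tensors of order $t$ defined by $\Theta(x^{\otimes t})=(0,\dots,0,\Phi_t(x))$.

**Lemma 3.3.** *If $W$ is symmetric of order $t$ and $k\ge C(d^{t-1}+\|W\|_\diamond)$, then $\Theta W\in S_k$.*

**Lemma 3.4.** *Let $\mu$ have integer mass $r\ge1$ and be supported on at most $\bar n+1$ points of $\mathbb S$. Let $K=\max\{\kappa(\mu),d^{t-1}\}$, and let $z_1,\dots,z_r$ be independent with law $\mu/r$. Then*
$$\mathbb E\Big\|\int z^{\otimes t}d\mu-\sum_iz_i^{\otimes t}\Big\|_\diamond\le C\sqrt{Kd^{t-1}}.$$

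*Proof of Theorem 1.2.* Add $\alpha\sigma$ to $\mu$, with $0\le\alpha\le1$, to make its mass a positive integer $r$. This preserves $\int\Phi\,d\mu$ and increases $\kappa$ by at most one. By Carathéodory's theorem, we may reduce the support to $\bar n+1$ points without changing integrals of $\mathcal P_t$. Since $t\ge4$, this also preserves $\kappa$.

Sample as in Lemma 3.4, and let $W$ be the error tensor there. Then
$$\int\Phi\,d\mu=\sum_{i=1}^r\Phi(z_i)+\Theta W+e,$$
where $e$ collects the errors of degree less than $t$. By independence, $\mathbb E|e|^2\le rn\le CKd^{t-1}$. Some sample therefore has $\|W\|_\diamond+|e|\le C\sqrt{Kd^{t-1}}$. Split the remaining $k-r$ points into two nearly equal groups. Lemma 3.3 realizes $\Theta W$ with one group, and Corollary 3.2(a) realizes $e$ with the other. ∎

We now prove the lemmas. We often use Gaussian hypercontractivity [5, 10]: a polynomial $M$ of bounded degree in Gaussian variables, with values in any normed space, satisfies
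$$\|M\|_{L^{2a}}\le C\|M\|_{L^a}\qquad\text{uniformly in }a\ge2.\tag{2}$$
Applying (2) to each harmonic component in polar coordinates also gives $\|h\|_{L^4(\sigma)}\le C\|h\|$ for $h\in\mathcal P_t$.

### 3.1 A Random Walk That Reaches a Gaussian Target

Write $\hat x=\sqrt d\,x/|x|$ and $\tilde\Phi(x)=\Phi(\hat x)$. On $\mathbb S$ we have $\frac12\Delta\tilde\Phi=-\Lambda\Phi$, where $\Lambda$ is diagonal with entries $l(l+d-2)/(2d)\in[\frac14,\frac{t^2}2]$.

For $X\in\mathbb S^N$, let $J_i=D\tilde\Phi(x_i)$ and $J=[J_1,\dots,J_N]$. By rotation invariance, $J_i^\top J_i$ is a multiple of the tangent projection at $x_i$, with trace $2\operatorname{Tr}\Lambda$. Hence
$$\|J_i\|^2\le Cd^{t-1}.\tag{3}$$
Call $X$ *regular* if $JJ^\top\succeq c_0NI$, with $c_0$ given by the next lemma.

**Lemma 3.5.** *There is $c_0>0$, depending only on $t$, with the following property. Let $N\ge Cd^{t-1}$, and let $X\in\mathbb S^N$ be random with*
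$$\mathbb E\prod_i\psi(x_i)\le\|\psi\|^N\quad\text{for all bounded measurable }\psi\ge0.\tag{4}$$
*Then $X$ is regular with probability at least $1-e^{-cN}$.*

*Proof.* By the Paley–Zygmund inequality, there is a constant $b>0$ such that $\sigma(|h|\ge\|h\|/2)\ge2b$ for all $h\in\mathcal P_t$. Fix a subspace $V\subset\mathcal P_t$ of dimension $v\le2n$, with orthonormal basis $(h_a)$. The set $\Omega=\{\sum_ah_a^2\le v/b\}$ has measure at least $1-b$. The quadratic form
$$\mathcal Q(h)=\frac1N\sum_ih(x_i)^2\mathbf 1_\Omega(x_i)$$
has trace at most $v/b$ on $V$.

If $\|h\|\ge\frac12$, then $E=\{|h|\ge\frac14\}\cap\Omega$ has measure at least $b$. Apply (4) with $\psi=\exp(-\mathbf 1_E)$ and use Markov's inequality. The probability that $E$ contains at most $bN/8$ points is at most $e^{-bN/8}$. Thus
$$\mathbb P(\mathcal Q(h)\le b/128)\le e^{-bN/8}.$$

Let $\rho=b/32$, and suppose that $\mathcal Q(h_0)\le\rho^2$ for some unit vector $h_0\in V$. The average of $\mathcal Q$ over the ball of radius $\rho$ about $h_0$ is at most $2\rho^2/b$. So $\mathcal Q\le b/128$ on at least half of this ball. Apply Markov's inequality to the volume of $\{h\in V:\frac12\le\|h\|\le\frac32,\ \mathcal Q(h)\le b/128\}$. The probability that such an $h_0$ exists is at most $2(3/(2\rho))^{2n}e^{-bN/8}$.

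Take a union bound over the spaces $V=x_\alpha\mathcal P_{t-1}+x_\beta\mathcal P_{t-1}$, where $\alpha<\beta$ index coordinates. For $h=\langle\theta,\Phi\rangle$, the polynomial $L_{\alpha\beta}h=x_\alpha\partial_\beta h-x_\beta\partial_\alpha h$ lies in this space. The tangential gradient satisfies $|\nabla_{\mathbb S}h|^2=d^{-1}\sum_{\alpha<\beta}(L_{\alpha\beta}h)^2$. Outside an event of probability $e^{-cN}$, therefore,
$$|J^\top\theta|^2=\sum_i|\nabla_{\mathbb S}h(x_i)|^2\ge\rho^2N\int|\nabla_{\mathbb S}h|^2d\sigma\ge\tfrac12\rho^2N|\theta|^2\quad\text{for all }\theta.\qquad∎$$

*Proof of Lemma 3.1.* Each point will perform an isotropic random walk. We correlate the walks so that their moment sum follows a prescribed path.

*Step 1: the target path.* Let $\delta=N^{-C_1}$, with $C_1$ chosen in Step 5. Put
$$s=\lceil N/\delta\rceil,\qquad R=I-\delta\Lambda,\qquad\Sigma=\tau\big((I-R^2)/\delta\big)^{1/2}.$$
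Then $\Sigma^2\preceq t^2\tau^2I\preceq c_0NI$. Consider the chain $U_{j+1}=RU_j+\sqrt\delta\,\Sigma\omega_j$ with independent standard Gaussian innovations $\omega_j$. It is reversible, with stationary law $N(0,\tau^2I)$. Running it backwards from $U_s=u$ produces a stationary path and its innovations. Independently, let $X_0$ consist of $N$ independent uniform points.

*Step 2: one move.* Suppose that $X_j$ is regular. Let $J^+=J^\top(JJ^\top)^{-1}$, and let $Q=J^+J$ be the associated orthogonal projection. By (3) and the size of $N$, its diagonal $d\times d$ blocks satisfy $\|Q_{ii}\|\le\frac1{10}$. Moreover, $H:=J^+\Sigma^2J^{+\top}\preceq Q$.

For a symmetric block-diagonal matrix $\Gamma$, let $\mathcal L(\Gamma)$ be the block-diagonal part of $(I-Q)\Gamma(I-Q)$:
$$\mathcal L(\Gamma)_i=\Gamma_i-Q_{ii}\Gamma_i-\Gamma_iQ_{ii}+\sum_aQ_{ia}\Gamma_aQ_{ai}.$$
Since $\sum_aQ_{ia}Q_{ai}=Q_{ii}$, we have $\|\mathcal L(\Gamma)-\Gamma\|\le\frac3{10}\|\Gamma\|$. So the system $\mathcal L(\Gamma)_i=I-H_{ii}$ has a unique solution. It satisfies $\mathcal L(\Gamma-I)_i=Q_{ii}-H_{ii}$, whence $\|\Gamma-I\|\le\frac17$.

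With a fresh standard Gaussian vector $\zeta$, put
$$g=J^+\Sigma\omega_j+(I-Q)\Gamma^{1/2}\zeta.$$
Then $Jg=\Sigma\omega_j$. Given the past, $g$ is centered Gaussian. Its covariance has identity diagonal blocks and is at most $Q+\frac87(I-Q)\preceq2I$. If $X_j$ is not regular, take $g=\zeta$. In both cases obtain $X_{j+1}$ by projecting each $x_i+\sqrt\delta\,g_i$ radially onto $\mathbb S$.

*Step 3: regularity persists.* We use the following case of [7, Theorem 1]. If $g$ is centered Gaussian, and its covariance has identity diagonal blocks and is at most $2I$, then
$$\mathbb E\prod_i\psi_i(g_i)\le\prod_i(\mathbb E\psi_i(g_i)^2)^{1/2}\qquad(\psi_i\ge0).$$
Let $\mathcal M$ be the transition operator of one point. It preserves $\sigma$ by rotation invariance. The inequality bounds the conditional mean of $\prod_i\psi(x_i)$ at time $j+1$ by $\prod_i(\mathcal M\psi^2)^{1/2}(x_i)$ at time $j$. Since $\|(\mathcal M\psi^2)^{1/2}\|=\|\psi\|$, induction shows that every $X_j$ satisfies (4). By Lemma 3.5, all of $X_0,\dots,X_s$ are regular except with probability $(s+1)e^{-cN}$.

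*Step 4: tracking.* Let $Z_j$ be the sum of $\Phi$ over $X_j$. By Taylor's formula,
$$Z_{j+1}=RZ_j+\sqrt\delta\,Jg+\delta a_j+\delta^{3/2}b_j,\qquad|a_j|+|b_j|\le N^C(1+|g|)^3.$$
Here $a_j=\frac12\sum_iD^2\tilde\Phi(x_i)[g_i,g_i]+\Lambda Z_j$ has conditional mean zero, because each $g_i$ is standard Gaussian. Put $E=\sum_{j<s}R^{s-1-j}(\delta a_j+\delta^{3/2}b_j)$. Burkholder's inequality [6], applied coordinatewise, gives
$$\|E\|_{L^N}\le N^C(\delta\sqrt s+\delta^{3/2}s)\le N^{C}\sqrt\delta,$$
with exponents independent of $C_1$. When all configurations are regular, $Z_s-u=R^s(Z_0-U_0)+E$. Also $\|R^s\|\le e^{-N/4}$ and $\|Z_0-U_0\|_{L^N}\le N^C$. By Markov's inequality, outside a further event of probability $2e^{-N}$,
$$|Z_s-u|\le N^C(\sqrt\delta+e^{-N/4}).\tag{5}$$

*Step 5: exact correction.* At the regular configuration $X_s$, define $Z(v)=\sum_i\tilde\Phi(x_i+(J^+v)_i)$. Then $DZ(0)=I$, and the second derivative of $Z$ is at most $N^C$ on the unit ball. So $v\mapsto v+u-Z(v)$ is $\frac12$-Lipschitz on a ball of radius $N^{-C_2}$, with $C_2$ independent of $C_1$.

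Choose $C_1$, and then the constant in the hypothesis on $N$, so that (5) is at most $\frac12N^{-C_2}$. The map then sends this ball into itself. Its iterates converge geometrically to a solution of $Z(v)=u$. Since $s$ is polynomial in $N$, the bounds on probability and running time follow. ∎

*Proof of Corollary 3.2.* In both parts, split the $k$ points into two nearly equal groups.

(a) Let $\tau^2=c'k$ with $c'$ small, and write $w=u_++u_-$ with $u_\pm=w/2\pm\tau G$, where $G$ is standard Gaussian. The density of $u_\pm$ relative to $N(0,\tau^2I)$ has second moment $\exp(|w|^2/(4\tau^2))$. By Cauchy–Schwarz, the procedure of Lemma 3.1 fails on $u_\pm$ with probability at most $\exp(|w|^2/(8\tau^2)-ck)$. This is exponentially small when $k\ge C|w|$.

(b) Let $Y$ be the endpoint of a Brownian motion $(Y_s)_{s\le1}$. By Itô's formula,
$$\mathcal G(Y)-\mathbb E\mathcal G(Y)=\int_0^1H_s\,dY_s,\qquad H_s=\mathbb E[D\mathcal G(Y)\mid Y_s].$$
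By Doob's inequality, $\sup_s\|H_s\|\le10b$ with probability at least $9/10$. Put $\bar H_s=H_s\mathbf 1_{\{\|H_s\|\le10b\}}$. With an independent Brownian motion $Y'$, set
$$u_\pm=-\frac12\int_0^1\bar H_s\,dY_s\pm\frac12\int_0^1(100b^2I-\bar H_s\bar H_s^\top)^{1/2}dY'_s.$$
By Lévy's characterization, each has law $N(0,25b^2I)$. Their sum equals $\mathbb E\mathcal G(Y)-\mathcal G(Y)$ with probability at least $9/10$. Apply Lemma 3.1 to both. ∎

### 3.2 Random Vectors with Prescribed Cumulants

Let $y$ be standard Gaussian in $\mathbb R^d$. For a matrix-valued polynomial $M$ in Gaussian variables, write $[M]=(\mathbb E\|M\|^P)^{1/P}$.

**Lemma 3.6.** *Let $2\le j\le t$, and let $V_1,\dots,V_j$ be polynomial gradient fields of degree less than $t$. Their joint cumulant tensor satisfies*
$$\|\operatorname{cum}(V_1(y),\dots,V_j(y))\|_\diamond\le C\prod_a[DV_a].$$

*Proof.* Let $O_s$ be the Ornstein–Uhlenbeck semigroup in $y$, and put $\mathcal R=\int_0^\infty e^{-s}O_s\,ds$. Recall that $\operatorname{Cov}(f,h)=\mathbb E\langle\mathcal R\nabla f,\nabla h\rangle$. Apply this to $f_1$ and the formal power series $h=\exp(\sum_{a\ge2}\lambda_af_a)$. Dividing by $\mathbb Eh$ and comparing coefficients gives
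$$\operatorname{cum}(f_1,\dots,f_j)=\sum_{a=2}^j\operatorname{cum}\big(\langle\mathcal R\nabla f_1,\nabla f_a\rangle,(f_b)_{b\ne1,a}\big).$$
So the cumulant is a sum of $(j-1)!$ expectations. Each is obtained from $f_1$ by applying $f\mapsto\langle\mathcal R\nabla f,\nabla f_a\rangle$ once for every $a\ge2$, in some order.

We need four rules for matrix polynomials of bounded degree. Derivatives are taken in $y$.

1. $[MM']\le C[M][M']$, by Hölder's inequality and (2).
2. $[\mathcal RM]\le[M]$, by Jensen's inequality.
3. $[D_gM]\le C[M]$, where $D_g$ is the derivative along a fresh standard Gaussian vector $g$. Indeed, $M(y\cos\theta+g\sin\theta)$ is a trigonometric polynomial of bounded degree. Its derivative at $0$ is a fixed linear combination of boundedly many of its values, and each value has the law of $M(y)$.
4. If $M$ is linear in $g$, and $M'$ does not depend on $g$, then substituting $M'g$ for $g$ gives a polynomial of norm at most $C[M][M']$. Indeed, given the other variables, $M'g$ has covariance at most $\|M'\|^2I$. By Jensen's inequality the conditional $P$th moment grows by a factor at most $\|M'\|^P$. Now use Hölder's inequality and (2).

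Normalize so that $[DV_a]\le1$. Take $f_1=\langle V_1,u\rangle$, $f_2=\langle V_2,w\rangle$ and $f_a=\langle V_a,g_a\rangle$ for $a\ge3$. Each $DV_a$ is symmetric.

We claim that until $f_2$ is used, the current function is $\langle G,u\rangle$ with $[DG]\le C$. A step with $a\ge3$ replaces $G$ by $G'=M\,DV_a\,g_a$, where $M=\mathcal RDG$. The matrix $M$ is itself a Jacobian, so symmetry of mixed partial derivatives gives
$$DG'=(D_gM)\big|_{g=DV_ag_a}+M\,D_{g_a}DV_a.$$
The four rules give $[DG']\le C$.

The step with $f_2$ produces $u^\top Mw$ with $M=(\mathcal RDG)DV_2$, and $[M]\le C$. Each later step replaces $M$ by $(\mathcal RD_gM)|_{g=DV_ag_a}$, which again has bounded norm. Taking the expectation in $y$ finishes the proof. ∎

**Lemma 3.7.** *There is $c_1>0$, depending only on $t$, with the following property. If $W$ is symmetric of order $t$ and $\|W\|_\diamond\le c_1$, then there is a polynomial map $\xi:\mathbb R^d\to\mathbb R^d$ of degree less than $t$ such that $[D\xi]\le C$, and the first $t$ cumulants of $\xi(y)$ are $0,I,0,\dots,0,W$.*

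*Proof.* For a symmetric tensor $T$ of order $j\ge2$, let $V_T(y)=T(\cdot,\mathrm{He}_{j-1}(y))$, where $\mathrm{He}_l$ is the Hermite tensor. This is a centered gradient field. For $j\ge3$ and $y=(g_3+\dots+g_j)/\sqrt{j-2}$,
$$DV_T(y)=(j-1)(j-2)^{(j-2)/2}\,\mathbb E[T(\cdot,\cdot,g_3,\dots,g_j)\mid y].$$
Hence $[DV_T]\le C\|T\|_\diamond$, which is also clear for $j=2$.

Put $\xi=y+\sum_{j=2}^tV_{T_j}(y)$ and expand its cumulants multilinearly. The joint cumulant of $V(y)$ with $j-1$ copies of $y$ is $\mathbb ED^{j-1}V$. For $2\le j\le t$, the $j$th cumulant of $\xi$ is therefore
$$\mathbf 1_{\{j=2\}}I+j!\,T_j+\mathcal K_j(T_2,\dots,T_t),$$
where $\mathcal K_j$ is symmetric and is a sum of multilinear terms of order at least two.

By Lemma 3.6, $\mathcal K$ is $C\rho$-Lipschitz on the ball $\max_j\|T_j\|_\diamond\le\rho\le1$, and it vanishes at $0$. For small $\rho$ and $c_1$, the map $T_j\mapsto(\mathbf 1_{\{j=t\}}W-\mathcal K_j(T))/j!$ is a contraction of this ball. Its fixed point gives $\xi$. ∎

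### 3.3 Realizing a Tensor by Design Points

*Proof of Lemma 3.3.* Let $N=2n$. It suffices to show that $N\Theta W\in S_{k_0}$ for some fixed $k_0\le CN$ whenever $\|W\|_\diamond\le c_1$. A general tensor splits into $\lceil\|W\|_\diamond/(c_1N)\rceil$ equal pieces of this kind. The surplus points can be given moment sum zero by Corollary 3.2(a).

Take $\xi$ from Lemma 3.7. Its moments are Gaussian below degree $t$, and differ from the Gaussian ones by $W$ in degree $t$. Thus $\mathbb E\Phi(\xi)=\Theta W$. Let $\xi_i=\xi(y_i)$ be $N$ independent copies, and put
$$\mathcal G=\sum_i\Phi(\xi_i),\qquad e_i=\Phi(\xi_i)-\Phi(\hat\xi_i).$$
Then
$$N\Theta W=\sum_i\Phi(\hat\xi_i)+\sum_ie_i+(\mathbb E\mathcal G-\mathcal G).\tag{6}$$
The first term lies in $S_N$. We show that each of the other two lies in $S_{\lceil CN\rceil}$ with probability at least $3/4$, which proves the lemma.

*Moment bounds.* For $h\in\mathcal H_l$ with $l\le t$, splitting the gradient into tangential and radial parts gives $\sum_a\|\partial_ah\|^2\le C\|h\|^2$. The Gaussian Poincaré inequality, Hölder's inequality and (2) give
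$$\operatorname{Var}h(\xi)\le\mathbb E\|D\xi\|^2|\nabla h(\xi)|^2\le C\sum_a\mathbb E\,\partial_ah(\xi)^2.$$
Each $\partial_ah$ lies in $\mathcal H_{l-1}$, so it is constant or has mean zero under $\xi$. Induction on $l$ yields $\operatorname{Var}h(\xi)\le C\|h\|^2$. Also $|\Theta W|\le C\|W\|_F\le C\sqrt d\,\|W\|_\diamond$. Consequently
$$\mathbb E\Psi(\xi)\Psi(\xi)^\top\preceq CI,\qquad\mathbb E\Phi(\xi)\Phi(\xi)^\top\preceq CdI.\tag{7}$$
Similarly, $\mathbb E|\xi|^2=d$ and $\operatorname{Var}|\xi|^2\le Cd$. By (2), $\vartheta_i=|\xi_i|/\sqrt d-1$ satisfies $\|\vartheta_i\|_{L^{4t}}\le Cd^{-1/2}$.

*The second term of (6).* The degree-$l$ block of $e_i$ is
$$((1+\vartheta_i)^l-1)\Phi_l(\hat\xi_i)=(1-(1+\vartheta_i)^{-l})\Phi_l(\xi_i).$$
The first form gives $\mathbb E|e_i|^2\le C\bar n/d\le CN$. By the second form, (7) and Cauchy–Schwarz, the event $|\vartheta_i|\le\frac12$ contributes at most $C$ to $|\mathbb Ee_i|$. Its complement has probability at most $Cd^{-2t}$, so it too contributes at most $C$. Therefore $\mathbb E|\sum_ie_i|^2\le CN^2$. Markov's inequality and Corollary 3.2(a) give the claim.

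*The third term of (6).* Let $M$ be the $n\times N$ matrix with columns $\Psi(\xi_i)$. Put $a_*=\max_i\|D\xi(y_i)\|$ and $b_*=\max_i|\Psi(\xi_i)|$. For $h=\langle\theta,\Phi\rangle$, every $\partial_ah$ is a linear combination of the entries of $\Psi$. Hence
$$|D\mathcal G^\top\theta|^2\le a_*^2\sum_a\sum_i\partial_ah(\xi_i)^2\le Ca_*^2\|M\|^2|\theta|^2.$$
Our choice of $P$ gives $\|a_*\|_{L^4}\le CN^{1/(2P)}\le C$. Since $b_*\le\sqrt n(1+\max_i|\vartheta_i|)^t$, we also have $\|b_*\|_{L^4}\le C\sqrt n$.

We use the following case of Tikhomirov's theorem [31, Theorem 1]. Let $X_1,\dots,X_{2n}$ be independent copies of a centered isotropic vector in $\mathbb R^n$ whose one-dimensional marginals have bounded fourth moments. With probability at least $1-1/n$, the matrix with these columns has norm at most $C(\sqrt n+\max_i|X_i|)$.

Apply this to a constant multiple of each of the two vectors
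$$\epsilon_0\Psi(\xi)\pm\big(CI-\mathbb E\Psi(\xi)\Psi(\xi)^\top\big)^{1/2}\epsilon,$$
where $\epsilon_0$ and the entries of $\epsilon$ are independent random signs. The hypotheses follow from (7) and (2). Averaging the two matrices gives $\|M\|\le C(\sqrt n+b_*)$ outside an event of probability $2/n$. On that event we use $\|M\|\le\sqrt Nb_*$. Thus
$$\mathbb E\|D\mathcal G\|\le C\sqrt n+C\sqrt N\,\|a_*b_*\|_{L^2}\sqrt{2/n}\le C\sqrt N,$$
and Corollary 3.2(b) applies. ∎

### 3.4 The Sampling Error

*Proof of Lemma 3.4.* Let $K'=\kappa(\sum_i\delta_{z_i})\ge r$. The matrix Chernoff inequality [32] gives $\mathbb EK'\le C(\kappa(\mu)+d^2\log d)\le CK$, since $t\ge4$. By the definition of $K'$, for unit vectors $u$ and symmetric matrices $M$,
$$\sum_i\langle z_i,u\rangle^4\le3K',\qquad\sum_i(z_i^\top Mz_i-\operatorname{Tr}M)^2\le2K'\|M\|_F^2.\tag{8}$$

Let $\gamma_i$ be independent standard Gaussian variables, and let $a_i=\prod_{j=3}^t\langle z_i,g_j\rangle$. By symmetrization, it suffices to prove, for fixed $z_i$, that
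$$\Big[\sum_i\gamma_ia_iz_iz_i^\top\Big]\le C\sqrt{K'd^{t-1}}.\tag{9}$$

For a $d\times d$ matrix $X=\sum_i\gamma_iA_i$ with symmetric $A_i$, Bandeira, Boedihardjo and van Handel [2, (1.11)] prove that
$$\mathbb E\|X\|\le C\Big(\Big\|\sum_iA_i^2\Big\|^{1/2}+v\log^{3/2}d\Big),\qquad v^2=\sup_{\|M\|_F=1}\sum_i(\operatorname{Tr}A_iM)^2.$$
By Gaussian concentration, passing to the $L^P$ norm adds at most $Cv\sqrt P$.

Condition on the $g_j$ and take $A_i=a_i(z_iz_i^\top-I)$. Since $(z_iz_i^\top-I)^2=(d-2)z_iz_i^\top+I$, Cauchy–Schwarz and (8) give
$$\Big\|\sum_iA_i^2\Big\|\le Cd\Big(K'\sum_ia_i^4\Big)^{1/2},\qquad v^2\le2K'\max_ia_i^2.$$
The omitted multiple of $I$ has conditional $L^P$ norm at most $C\sqrt{PK'}\max_i|a_i|$. So the left side of (9) is at most
$$C\sqrt d\,K'^{1/4}\Big\|\Big(\sum_ia_i^4\Big)^{1/4}\Big\|_{L^P}+CP^{3/2}\sqrt{K'}\,\big\|\max_i|a_i|\big\|_{L^P}.\tag{10}$$

There are at most $\bar n+1$ distinct $z_i$, so $\|\max_i|a_i|\|_{L^P}\le C(dP)^{(t-2)/2}$. The second term of (10) is therefore at most $C\sqrt{K'd^{t-1}}$.

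For the first term, let $\alpha=4(t-2)$ and $\ell(g)=(\sum_i|\langle z_i,g\rangle|^\alpha)^{1/\alpha}$. Then $\mathbb E\ell(g)\le C\sqrt d\,K'^{1/\alpha}$. By (8) and $|z_i|=\sqrt d$, the Lipschitz constant of $\ell$ is at most $\sqrt d\,(3K'/d^2)^{1/\alpha}$. Gaussian concentration gives $\|\ell(g)\|_{L^P}\le C\sqrt d\,K'^{1/\alpha}$.

By Hölder's inequality, $(\sum_ia_i^4)^{1/4}\le\prod_j\ell(g_j)$. By independence, this product has $L^P$ norm at most $Cd^{(t-2)/2}K'^{1/4}$. Substituting into (10) proves (9). ∎

### 3.5 Computing an Optimal Spectral Design

Now let $t=2m$. For the priors in part 2 of Theorem 1.3, the constraint that $w$ come from a measure turns out to be inactive. This leads to the following algorithm.

> **Algorithm 1 (A- or D-optimal exact design).**
> 1. Minimize the convex function $w\mapsto F(A+kI+B(w))$, and call the minimizer $w^*$.
> 2. Split $w^*=u_++u_-$ as in Corollary 3.2(a).
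> 3. Apply the procedure of Lemma 3.1 to $u_+$ with $\lceil k/2\rceil$ points and to $u_-$ with $\lfloor k/2\rfloor$ points.
> 4. Return all $k$ points.

*Proof of Theorem 1.3.* Part 3 was proved in Section 2.2.

*Part 1.* The functional $h\mapsto L\int h\,d\sigma-\sum_jh(u_j)$ is nonnegative on nonnegative elements of $\mathcal P_t$. By separation and compactness of $\mathbb S$, it is integration against a measure $\mu$. This measure has $|\mu|=L-q$ and $\kappa(\mu)\le L$. Theorem 1.2 gives points with
$$\sum_jh(u_j)+\sum_ih(x_i)=(q+k)\int h\,d\sigma\qquad(h\in\mathcal P_t).\tag{11}$$
The total information matrix is therefore $(q+k)I$.

Any feasible total in (Relaxed) has mean eigenvalue $\bar\lambda\le q+k$. Symmetry, convexity and monotonicity give
$$f(\lambda)\ge f(\bar\lambda,\dots,\bar\lambda)\ge f(q+k,\dots,q+k),$$
so the design is optimal.

Conversely, a design with total $(q+k)I$ lies on $\mathbb S$, as its trace shows. It satisfies (11) by (1) and Lemma 2.1. Taking $h\ge0$ gives $L\le q+k$.

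*Part 2.* Put $E=(A+B(w))/k$, whose trace does not depend on $w$. Step 1 minimizes $\operatorname{Tr}\chi(E)$ over $E\succ-I$. Here $\chi(e)=e-\log(1+e)$ for the D-criterion, and $\chi(e)=e^2/(1+e)$ for the A-criterion.

In both cases $\chi(e)\ge\frac14\min\{e^2,|e|\}$, and $\chi(e)\le e^2$ for $e\ge0$. Comparison with $w=0$ shows that a minimizer exists and satisfies $\|E^*\|_F\le2\|A\|_F/k$. By Lemma 2.1, $|w^*|\le C\|A\|_F$. Corollary 3.2(a) and (1) give a design on $\mathbb S$ with information matrix $M^*=kI+B(w^*)$.

It remains to prove that $M^*$ solves (Relaxed) over the whole ball. The gradient of $F$ at $A+M^*$ is a negative multiple of $H=(I+E^*)^{-a}$, with $a=1$ for the D-criterion and $a=2$ for the A-criterion. Stationarity gives $\operatorname{Tr}HB(w)=0$ for all $w$. By (1), $\psi=\varphi^\top H\varphi$ equals $\operatorname{Tr}H$ on $\mathbb S$.

The hypothesis on $k$ ensures $\|H-I\|\le\frac12$. Since the entries of $\varphi$ are homogeneous of degree $m-1$ or $m$,
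$$\langle x,\nabla\psi(x)\rangle\ge2\big(m-1-m\|H-I\|\big)|\varphi(x)|^2\ge0.$$
Thus $\psi\le\operatorname{Tr}H$ on $\mathbb B$. Every feasible $M$ then satisfies $\operatorname{Tr}HM\le k\operatorname{Tr}H=\operatorname{Tr}HM^*$. Convexity shows that $M^*$ is optimal.

Finally, $\operatorname{Tr}\chi(E)$ is smooth and strongly convex on $\|E\|_F\le\frac12$, with absolute constants. Projected gradient descent therefore performs Step 1 with linear convergence, and Lemma 2.1 converts accuracy in $E$ into accuracy in $w$. Corollary 3.2(a) bounds the cost and failure probability of the remaining steps. ∎

## 4 Conclusion

The threshold $k\ge d$ of first-order spectral design is the first case of a threshold of order $d^{2m-1}$ for models of degree $m$. Above it, every well-conditioned design measure with a fixed uniform component can be realized exactly. A prior design can be completed to a universally optimal one at total budget $(1+o(1))L$ whenever $L\gg d^{2m-1}$.

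Several questions remain. We have not tracked the dependence of the constants on the degree, and our running-time bound covers only part 2 of Theorem 1.3. We do not know whether the square-root term in part 1 is needed. It would also be interesting to know whether $t-1+1/(t+1)$, the exponent in Proposition 2.3, is the correct one for arbitrary measures with a fixed uniform component.
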